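\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\RMP}{\mathit{RMP}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{How Large Are the Weights and Polytopes\\ of Two-Variable Markov Logic Networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lifted weight-learning algorithm of Ku\v{z}elka and Kungurtsev rests on two bounds, one on the norm of the weights and one on the number of vertices of the relational marginal polytope. We show how far they can be improved for a fixed list of $l\ge2$ quantifier-free 2-variable formulas on a domain of size $n$. The weight bound is sharp, including its constant. Moreover, with unary and binary predicates, a training example can force weights of order $n^{2l+2}$ even when an error of $n^2/2$ in log-likelihood is allowed, and this exponent is optimal. The polytope can have order $n^{2l-4}$ vertices (for $l\ge3$ and even $n$). It never has more than $n^{2l-4+2/l}$ up to logarithmic factors, which is below Andrews' bound for general lattice polytopes.
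\end{abstract}

\section{INTRODUCTION}

A Markov logic network (MLN) \cite{RD} describes a distribution on relational structures by a list of weighted formulas. When every formula has at most two variables, the partition function and the gradient of the likelihood can be computed in time polynomial in the domain size $n$ \cite{VdB,VH}. Ku\v{z}elka and Kungurtsev \cite{KK} extended this guarantee to the whole learning problem. Their algorithm lists the vertices of the relational marginal polytope and then runs the ellipsoid method in a box that contains the optimal weights. For $l$ formulas they bound the number of vertices by $(n+1)^{2l}$. Following \cite{SV14}, they bound the norm of the weights by $\log|\Omega|/\eta$, where $\Omega$ is the set of possible worlds and $\eta$ measures how deep the training statistics lie in the polytope. Later work extended the algorithm to all MLNs with lifted inference \cite{KW} and made the construction of the polytope cheaper \cite{K20}.

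Two general results sharpen these bounds. Andrews' theorem \cite{And} lowers the exponent of the vertex bound to $2l-4+4/(l+1)$. Straszak and Vishnoi \cite{SV19} bound approximately optimal weights without reference to $\eta$. They also give a lower bound, but for specially built point sets of growing dimension. Such examples do not settle the question for a fixed 2-variable MLN, whose statistics are highly structured. We know of no earlier lower bounds in that setting.

In this paper we show that two variables suffice to attain the general bound on the weights (Theorem~\ref{thm:weights}). The polytope behaves differently. It can have order $n^{2l-4}$ vertices (Theorem~\ref{thm:lower}), but it always stays polynomially below Andrews' bound (Theorem~\ref{thm:upper}). For $l\ge3$, a gap of $n^{2/l}$ and logarithmic factors remains between our two vertex bounds.

Sections~\ref{sec:back} and~\ref{sec:poly} fix the setting and record the known upper bounds. Section~\ref{sec:main} states our results, which are proved in Sections~\ref{sec:weights}--\ref{sec:upper}. Section~\ref{sec:concl} concludes.

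\section{BACKGROUND}\label{sec:back}

\subsection{Formulas and Statistics}

We use the setting of \cite{KK}. The language is finite and function-free, and the domain $\Delta$ has $n$ elements. Throughout, $\Phi=(\alpha_1,\dots,\alpha_l)$ is a list of quantifier-free formulas with at most two variables each. The \emph{hard constraints} form a finite, possibly empty, set $\Phi_0$ of sentences $\forall x\forall y\,\psi$ with $\psi$ quantifier-free. We write $\Omega$ for the set of models of $\Phi_0$ over $\Delta$ and assume that it is nonempty.

The \emph{count vector} $N_\omega\in\Z^l$ of a world $\omega$ records, for each $\alpha_j$, how many of its injective groundings are true in $\omega$. Dividing each entry by the total number of injective groundings gives the vector of \emph{statistics} $Q_\omega$. If all formulas have exactly two variables, then $Q_\omega=N_\omega/(n(n-1))$.

Asymptotic notation refers to $n\to\infty$ with the language, $\Phi$ and $\Phi_0$ fixed. We write $A\gtrsim B$ for $B=O(A)$. Norms are Euclidean unless marked otherwise, and logarithms are natural.

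\subsection{Weight Learning}

Weights $\lambda\in\R^l$ give the world $\omega$ a probability proportional to $e^{\ip{\lambda}{Q_\omega}}$. The log-likelihood of a training example with statistics $\theta$ is therefore
\[
L(\lambda)=-\log\sum_{\omega\in\Omega}e^{\ip{\lambda}{Q_\omega-\theta}}.
\]
We call $\lambda$ \emph{$\varepsilon$-optimal} if $L(\lambda)\ge\sup L-\varepsilon$.

\section{MARGINAL POLYTOPES}\label{sec:poly}

The \emph{relational marginal polytope} \cite{KWDS} is $\RMP(\Phi,\Omega)=\conv\{Q_\omega:\omega\in\Omega\}$. It differs only by a scaling of the axes from the \emph{count polytope} $\conv\{N_\omega:\omega\in\Omega\}$, a lattice polytope in $[0,n^2]^l$. The \emph{interiority} $\eta$ of a point $\theta\in\RMP(\Phi,\Omega)$ is its distance from the relative boundary. When $\eta>0$, some optimal $\lambda^*$ satisfies \cite[Section 6]{KK}
\begin{equation}\label{eq:box}
\|\lambda^*\|\le\log|\Omega|/\eta .
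\end{equation}

A full-dimensional lattice polytope of volume $V$ in $\R^l$ has $O(V^{(l-1)/(l+1)})$ vertices \cite{And}. This gives the exponent $2l-4+4/(l+1)$ mentioned above.

We also use the following result \cite[Theorem 4.1]{SV19}. Let $F\subset\Z^l$ be finite and let $p_v>0$ for $v\in F$. Suppose that $\conv F$ is cut out of its affine hull by inequalities whose normals are integral with entries at most $C$ in absolute value. Then for $\theta\in\conv F$ and $0<\varepsilon<1$, the function $y\mapsto\log\sum_vp_ve^{\ip{y}{v-\theta}}$ comes within $\varepsilon$ of its infimum at a point of norm
\[
O\bigl(l^{3/2}C\,(\max_v|\log p_v|+\log|F|+\log(l/\varepsilon))\bigr).
\]

\begin{proposition}\label{prop:known}
A training example whose statistics lie in the relative interior of $\RMP(\Phi,\Omega)$ has interiority $\eta\gtrsim n^{-2l}$. For every training example and every $0<\varepsilon<1$, some $\varepsilon$-optimal $\lambda$ has norm $O(n^{2l}\log(2|\Omega|/\varepsilon))$.
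\end{proposition}
\begin{proof}
Project the count polytope injectively onto a coordinate subspace of its own dimension. By Cramer's rule, its facets have integral normals with entries $O(n^{2l-2})$. A lattice point in the relative interior satisfies every facet inequality with slack at least $1$. Passing from counts to statistics multiplies the entries of the normals by at most $n^2$, which gives the first claim. For the second, apply the quoted result to the count vectors, with $p_v$ the number of worlds with count vector $v$, and rescale.
\end{proof}

If all predicates have arity at most two, then $\log|\Omega|=O(n^2)$. In that case weights of norm $O(n^{2l+2})$ suffice for every $\varepsilon\ge2^{-n^2}$.

\section{MAIN RESULTS}\label{sec:main}

Our first theorem shows that a single example attains (\ref{eq:box}) and both bounds of Proposition~\ref{prop:known}.

\begin{theorem}\label{thm:weights}
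Let $l\ge2$ and $K\ge1$ be integers. There is a list $\Phi$ of $l$ quantifier-free 2-variable formulas over unary and binary predicates, without constants or equality, with the following property. For $\Phi_0=\emptyset$ and all large $n$, the polytope $\RMP(\Phi,\Omega)$ is full-dimensional, and there is a training example of interiority $\eta=\Theta(n^{-2l})$ such that, for $0\le\varepsilon\le n^2/2$, every $\varepsilon$-optimal $\lambda$ satisfies
\[
\|\lambda\|\ \ge\ \frac{K}{K+2}\Bigl(1-\frac{\varepsilon}{n^2\log2}-o(1)\Bigr)\frac{\log|\Omega|}{\eta}\ \gtrsim\ n^{2l+2}.
\]
\end{theorem}

Taking $\varepsilon=0$ and $K$ large shows that no constant $c<1$ can be inserted in (\ref{eq:box}). The training example is interior, so its maximum-likelihood weights exist and are unique. Theorem~\ref{thm:weights} also limits two natural implementations of learning.

\begin{corollary}\label{cor}
For the instances of Theorem~\ref{thm:weights} and $\varepsilon\le n^2/2$:
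\begin{enumerate}
\item[(a)] If $\varepsilon$-optimal weights are given by the factors $\exp(\lambda_j/(n(n-1)))$ used in weighted model counting, written as fractions, then one of them has $\gtrsim n^{2l}$ bits.
\item[(b)] Gradient ascent from $0$ with step sizes at most $s$ needs $\gtrsim n^{2l+2}/s$ iterations to become $\varepsilon$-optimal. The same holds with projections onto a closed convex set containing $0$.
\end{enumerate}
\end{corollary}
\begin{proof}
The logarithm of a positive $b$-bit fraction has absolute value at most $b$. For (b), we have $\|\nabla L\|\le\sqrt l$, and the projections do not increase the norm.
\end{proof}

Part (b) applies to the projected gradient method proposed in \cite{KK} as a practical replacement for the ellipsoid method. The corollary says nothing about algorithms that store $\lambda$ itself in binary and take long steps.

We next turn to the polytope.

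\begin{theorem}\label{thm:lower}
For every $l\ge3$ there is a list $\Phi$ of $l$ quantifier-free 2-variable formulas over $l$ unary predicates, without constants or equality, such that for $\Phi_0=\emptyset$ and even $n$ the polytope $\RMP(\Phi,\Omega)$ has $\gtrsim n^{2l-4}$ vertices.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $l\ge2$, and let $\Phi$ and $\Phi_0$ be any 2-variable formulas and hard constraints as in Section~\ref{sec:back}. Then $\RMP(\Phi,\Omega)$ has $O(n^{2l-4+2/l}\log^cn)$ vertices, where $c$ depends on $\Phi$ and $\Phi_0$.
\end{theorem}

Thus, up to logarithms, the vertex bound of \cite{KK} can be lowered by a factor $n^{4-2/l}$, and it cannot be lowered by more than $n^4$. Since $2/l<4/(l+1)$, 2-variable formulas never attain Andrews' exponent. For $l=2$ our exponent is exact: the formulas $P(x)$ and $P(x)\wedge P(y)$ have the $n+1$ count vectors $(k,k(k-1))$, all of which are vertices.

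\paragraph{Outline of the Proofs:} Section~\ref{sec:weights} forces large weights through a chain of linear relations, as is customary for threshold functions (cf.\ \cite{Has}). The work lies in realizing these relations by fixed formulas with no hard constraints. Section~\ref{sec:lower} uses the classical fact that squares of spinors are null vectors of a Lorentz form (see \cite{Koc} for integer versions). Section~\ref{sec:upper} adapts three known devices: dyadic reflection cells \cite{HL}, applied to quadratic objectives in \cite{AH}; the packing argument of \cite{Dud,BI}, in Minty's coordinates \cite{Min}; and counting lattice vertices by the volume they add \cite{RSW}. The new step is a tradeoff between the distance of a normal vector from the boundary of a certain cone and the separation of the vertices.

\section{PROOF OF THEOREM \ref{thm:weights}}\label{sec:weights}

\subsection{Target Vectors}

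Put $M=\binom n2$ and, for $j=1,\dots,l$,
\begin{gather*}
B_j=K2^l+l-j,\qquad m_j=M-B_j,\\
a_j=\frac{m_1\cdots m_l}{(l-1)!\,m_j},\qquad f_j=(-1)^{j-1}\binom{l-1}{j-1}.
\end{gather*}
For $i<l$ put $g_i=m_ie_i-m_{i+1}e_{i+1}$. The $m_j$ are consecutive integers, so the identity
$\sum_{k=0}^{r}(-1)^k\binom rk/(X+k)=r!/(X(X+1)\cdots(X+r))$ gives
\begin{equation}\label{eq:rel}
\ip{a}{f}=1,\qquad \ip{a}{g_i}=0 .
\end{equation}
Hence $g_1,\dots,g_{l-1},f$ is a basis of $\R^l$, and its dual basis has the form $a^{(1)},\dots,a^{(l-1)},a$. The basis has a nonzero integer determinant. Each cofactor defining $a^{(i)}$ involves $f$ and only $l-2$ of the $g$'s. Therefore
\begin{equation}\label{eq:dual}
\|a^{(i)}\|=O(M^{l-2}),\qquad \|a\|=\Theta(M^{l-1}).
\end{equation}
Let $A=\min_ja_j=\Theta(M^{l-1})$. We take $n$ so large that $a_j\le1.1A$ for all $j$.

We introduce one \emph{phase} $p$ for each entry $v_p$ of the list
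\[
m,\qquad m\pm g_i\ \ (i<l),\qquad m\pm Kf,\qquad m+f .
\]
The last phase is called \emph{noisy}. By (\ref{eq:rel}), $\ip{a}{v_p-m}\ge-K$ for every phase.

The $j$-th entry of $v_p$ is $0$, or $2M-2B_j$, or $M-(B_j-cf_j)$ with $|c|\le K$. So we can write
\[
v_p=M\beta_p-z_p,\qquad \beta_p\in\{0,1,2\}^l,\quad z_p\in\Z_{\ge0}^l,
\]
with $\beta_p$ and $z_p$ independent of $n$. The entries of $\beta_p$ sum to $l$, and $z_{p,j}=0$ whenever $\beta_{p,j}=0$.

\subsection{The Formulas}

Phase $p$ has $z_{p,j}$ \emph{gadgets} of coordinate $j$, for each $j$. Every gadget has two \emph{marks} of its own. A \emph{type} is a phase together with either one of its marks or no mark. We take enough unary predicates to map their truth assignments onto the types, so that every element has exactly one type. The binary predicates are $T$ and $R_1,\dots,R_{K+1}$.

A pair $\{x,y\}$ of distinct elements is \emph{bad} if at least one of the following holds, and \emph{good} otherwise:
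\begin{itemize}
\item $x$ and $y$ have different phases, or carry the same mark;
\item $T(x,y)$ and $T(y,x)$ have the same truth value;
\item their phase is not the noisy one, and some $R_k(x,y)$ or $R_k(y,x)$ is true.
\end{itemize}
For a good pair of phase $p$, let $c_j=\beta_{p,j}-1$ if the pair carries the two marks of one gadget of coordinate $j$, and $c_j=\beta_{p,j}$ otherwise. Then $c_j\in\{0,1,2\}$.

The formula $\alpha_j(x,y)$ is true on bad pairs. On a good pair it is false if $c_j=0$, equivalent to $T(x,y)$ if $c_j=1$, and true if $c_j=2$. This is a fixed Boolean combination of atoms in $x$ and $y$. Counting both orders, a bad pair contributes $(2,\dots,2)$ to $N_\omega$, and a good pair contributes $(c_1,\dots,c_l)$.

A world is \emph{perfect for $p$} if all elements have phase $p$, no pair is bad, and every mark of $p$ occurs exactly once. Such a world has count vector $v_p$.

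Put $h=M\log2$. In a perfect world each pair has two choices for $T$, and in the noisy phase also $4^{K+1}$ choices for the $R_k$. Unary and reflexive atoms contribute a factor $2^{O(n)}$. So the logarithm of the number of perfect worlds is $(2K+3)h+O(n)$ for the noisy phase and $h+O(n)$ for every other phase. Also $\log|\Omega|=(2K+4)h+O(n)$.

\begin{lemma}\label{lem:gap}
For large $n$, every world $\omega$ that is not perfect for any phase satisfies $\ip{a}{N_\omega-m}\ge A/3-K$.
\end{lemma}
\begin{proof}
Call the inner product of $a$ with the contribution of a pair its \emph{cost}. A good pair of phase $p$ has the \emph{base cost} $\ip{a}{\beta_p}$, reduced by $a_j$ if it carries the two marks of a gadget of coordinate $j$. The entries of $(2,\dots,2)-\beta_p$ are nonnegative and sum to $l\ge2$. So a bad pair costs at least $2A$ more than any base cost.

Consider a gadget of coordinate $j$ whose marks occur $k$ and $k'$ times. Put $s=k(k-1)+k'(k'-1)$. The $s/2$ pairs that repeat one of these marks are bad. Relative to the base cost, the pairs inside this gadget therefore add at least $As-a_jkk'$. We claim that
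\begin{equation}\label{eq:gadget}
As-a_jkk'\ge-a_j+A/3\qquad\text{unless }k=k'=1,
\end{equation}
while for $k=k'=1$ the left side is $-a_j$. The claim is clear if $kk'=0$. Otherwise $s\ge2$. Since $k^2-1\le\frac32k(k-1)$ for integers $k\ge1$, we have
\[
kk'-1\le\tfrac12(k^2-1)+\tfrac12(k'^2-1)\le\tfrac34s .
\]
Hence $As-a_j(kk'-1)\ge0.175As\ge A/3$, as claimed.

Suppose that all elements have phase $p$. The base costs and the terms $-a_j$ sum to $\ip{a}{v_p}\ge\ip am-K$. As $\omega$ is not perfect, either (\ref{eq:gadget}) adds $A/3$ for some gadget, or every mark occurs once and a bad pair adds $2A$.

Suppose instead that several phases occur. Every base cost is at least $\ip{a}{v_p}/M\ge(\ip am-K)/M$. At least $n-1$ pairs join different phases, and each adds $2A$. The gadgets, whose number is fixed, save $O(A)$ in total. So $\ip{a}{N_\omega}\ge\ip am-K+2A(n-1)-O(A)$, which suffices.
\end{proof}

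\subsection{Interiority and Weights}

The training example is a perfect world with count vector $m$. The count polytope contains the cross-polytope
\[
m+\conv\{\pm g_i,\pm Kf\}=\Bigl\{m+v:\ \sum_i|\ip{a^{(i)}}{v}|+|\ip av|/K\le1\Bigr\}.
\]
By (\ref{eq:dual}), this contains the ball of radius $(1-o(1))K/\|a\|$ around $m$. By Lemma~\ref{lem:gap}, the count polytope lies in the half-space $\ip{a}{v-m}\ge-K$. Since $Q_\omega=N_\omega/(2M)$, we obtain
\begin{equation}\label{eq:eta}
\eta=(1+o(1))\frac{K}{2M\|a\|}=\Theta(n^{-2l}).
\end{equation}

Write $\lambda=-2Mw$, so that
\begin{equation}\label{eq:L}
-L(\lambda)=\log\sum_\omega e^{-\ip{w}{N_\omega-m}} .
\end{equation}
First take $w=2ha$. The perfect worlds of each phase contribute at most $\exp((2K+1)h+O(n))$ to the sum. By Lemma~\ref{lem:gap}, all other worlds together contribute at most $|\Omega|e^{-2h(A/3-K)}$, which is below $1$ for large $n$. Thus every $\varepsilon$-optimal $\lambda$ satisfies
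\[
-L(\lambda)\le(2K+1)h+\varepsilon+O(n).
\]

Now fix such a $\lambda$. Keeping only the perfect noisy worlds in (\ref{eq:L}) gives
\[
\ip wf\ge2h-\varepsilon-O(n).
\]
Keeping a single world with count vector $m\pm g_i$ gives $|\ip{w}{g_i}|=O(h)$. We have $w=\ip wf\,a+\sum_i\ip{w}{g_i}\,a^{(i)}$, so (\ref{eq:dual}) yields $\|w\|\ge(2h-\varepsilon-o(h))\|a\|$. By (\ref{eq:eta}),
\[
\|\lambda\|\,\eta\ge K(2h-\varepsilon-o(h)).
\]
Dividing by $\log|\Omega|=(2K+4)h+O(n)$ and using $2h=(1-o(1))n^2\log2$ gives the first inequality of the theorem. The second follows because $\log2>1/2$. \qed

\section{PROOF OF THEOREM \ref{thm:lower}}\label{sec:lower}

Put $r=l-2$ and $D=2^r$, and index the coordinates of $\R^D$ by $u\in\{0,1\}^r$. For $i=1,\dots,r$ define
\[
\gamma_ie_u=(-1)^{u_1+\dots+u_{i-1}}e_{u^{(i)}},
\]
where $u^{(i)}$ is $u$ with its $i$-th bit flipped. These are the usual generators of a Clifford algebra. They are symmetric signed permutation matrices with zero diagonal, they square to $I$, and they anticommute. With $\gamma(t)=\sum_it_i\gamma_i$ we therefore have
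\begin{equation}\label{eq:cliff}
\gamma(t)^2=\|t\|^2I,\qquad \gamma(t)\gamma_i+\gamma_i\gamma(t)=2t_iI .
\end{equation}
For $s=(a,b)$ and $s'=(a',b')$ in $\R^{2D}$, define a symmetric bilinear map to $\R^l$ by
\begin{gather*}
G_1(s,s')=\ip{a}{a'},\qquad G_2(s,s')=\ip{b}{b'},\\
G_{2+i}(s,s')=\tfrac12\bigl(\ip{a}{\gamma_ib'}+\ip{a'}{\gamma_ib}\bigr).
\end{gather*}
We abbreviate $G(s,s)$ to $G(s)$.

\subsection{The Formulas}

The $l$ unary predicates assign to each element $x$ a type $(u,\sigma,\tau)\in\{0,1\}^r\times\{\pm1\}^2$. We associate with it the vector $s_x=(\sigma e_u,\tau e_u)$.

Put $c_1=G_1$, $c_2=G_2$ and $c_{2+i}=G_{2+i}+G_1$. On two type vectors, each $G_j$ takes a value in $\{-1,0,1\}$. Moreover $G_1$ vanishes if the types have different $u$, and $G_{2+i}$ vanishes if they have the same $u$. So $c_j(s_x,s_y)\in\{-1,0,1\}$, and the value is $1$ if $x$ and $y$ have the same type.

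Fix a linear order of the types. Let $\alpha_j(x,y)$ hold exactly when $c_j(s_x,s_y)=1$, or when $c_j(s_x,s_y)=0$ and the type of $x$ precedes that of $y$. This is a Boolean combination of unary atoms. Each unordered pair contributes $1+c_j(s_x,s_y)$ true groundings. With $S_\omega=\sum_xs_x$, the $j$-th count is
\[
\binom n2+\frac{c_j(S_\omega,S_\omega)-n}{2}.
\]
Hence $\RMP(\Phi,\Omega)$ is an invertible affine image of $P=\conv\{G(S_\omega):\omega\in\Omega\}$.

Each of the vectors $(\pm2e_u,0)$ and $(0,\pm2e_u)$ is a sum of two type vectors, and so is $0$. For even $n$ it follows that $P$ contains $4G(s)$ for every $s\in\Z^{2D}$ with $\|s\|_1\le n/2$. In particular $0\in P$.

\subsection{Rational Points Give Vertices}

Call $t\in\R^r$ \emph{$X$-admissible} if $\|t\|\le\sqrt r$ and there is an integer $m$ with $1\le m\le X$, $mt\in\Z^r$ and $m\|t\|^2\in\Z$.

\begin{lemma}\label{lem:ray}
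Let $n$ be even and $X=\bigl(n/(2D(1+\sqrt r))\bigr)^2$. For every $X$-admissible $t$, some positive multiple of $(\|t\|^2,1,t)$ is a vertex of $P$.
\end{lemma}
\begin{proof}
Let $\psi(v)=v_1+\|t\|^2v_2-2\sum_it_iv_{2+i}$. For $s=(a,b)$, (\ref{eq:cliff}) gives
\[
\psi(G(s))=\|a-\gamma(t)b\|^2\ge0 .
\]
In case of equality, (\ref{eq:cliff}) also gives $G(s)=\|b\|^2(\|t\|^2,1,t)$. So $P\cap\{\psi=0\}$ is a face of $P$ contained in the ray through $(\|t\|^2,1,t)$. It suffices to find a nonzero point of this face, since the face is then a segment whose far end is the required vertex.

Put $p=mt$. Then $m$ divides $\|p\|^2$, so $\gamma(p)^2\equiv0\pmod m$. As an endomorphism of $(\Z/m\Z)^D$, the matrix $\gamma(p)$ has its image inside its kernel. The image thus has at most $m^{D/2}$ elements. The box $\{0,\dots,\lfloor\sqrt m\rfloor\}^D$ has more points than that, so two of them have the same image.

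Their difference $b\ne0$ has $\|b\|\le\sqrt{Dm}$, and $a=\gamma(t)b$ is integral. Since $\|a\|=\|t\|\|b\|$, the vector $s=(a,b)$ satisfies $\|s\|_1\le D(1+\sqrt r)\sqrt m\le n/2$. So $4G(s)$ is a nonzero point of the face.
\end{proof}

\begin{lemma}\label{lem:count}
There are $\gtrsim X^r$ points that are $X$-admissible.
\end{lemma}
\begin{proof}
For $r=1$ or $r=2$, take $t=\xi/\zeta$ with $\xi,\zeta$ ordinary or Gaussian integers respectively, and $0<|\xi|\le|\zeta|\le\sqrt X$. Then $m=|\zeta|^2$ works. A positive proportion of these $\Theta(X^r)$ pairs are coprime, and each $t$ comes from at most four coprime pairs.

Let $r\ge3$, and let $\pi$ be an odd prime. The congruence $\|p\|^2\equiv0\pmod\pi$ has $\pi^{r-1}$ solutions for odd $r$. For even $r$ it has $\pi^{r-1}\pm(\pi-1)\pi^{r/2-1}$ solutions, with the plus sign when $4\mid r$ \cite[Theorems 6.26 and 6.27]{LN}. In each case at least $\pi^{r-1}(1-\pi^{-2})$ solutions are nonzero.

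Let $m\le X$ be odd and squarefree. By the Chinese remainder theorem, at least $m^{r-1}/2$ vectors $p\in\{0,\dots,m-1\}^r$ satisfy $m\mid\|p\|^2$ and are nonzero modulo every prime factor of $m$. The points $p/m$ are admissible and have least common denominator $m$, so they are all distinct. Odd squarefree integers have positive density, and summing over $m$ proves the lemma.
\end{proof}

Different $t$ give different rays in Lemma~\ref{lem:ray}. Hence $P$ has $\gtrsim X^r\gtrsim n^{2l-4}$ vertices. \qed

\section{PROOF OF THEOREM \ref{thm:upper}}\label{sec:upper}

Throughout this section $W=n^2$ and $n$ is large.

\subsection{From Worlds to Quadratic Maps}

The first lemma uses the cell decomposition familiar from \cite{BVGS,KK}.

\begin{lemma}\label{lem:quad}
There is a family of $O(1)$ pairs $(q,S)$ such that every vertex of the count polytope is a vertex of $\conv q(S)$ for one of them. Here $S=\{k\in\Z_{\ge0}^d:\sum_ik_i=n'\}$ with $d=O(1)$ and $n'\le n$, and $q:\R^d\to\R^l$ is a polynomial map of degree at most two with $q(S)\subset\Z^l\cap[0,W]^l$.
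\end{lemma}
\begin{proof}
Let $C$ be the set of constants occurring in $\Phi$ or $\Phi_0$. The \emph{base} of a world is its assignment to the atoms over $C$. The \emph{cell} of $x\notin C$ is the assignment to the atoms over $C\cup\{x\}$ that contain $x$. The \emph{table} of two elements $x,y\notin C$ is the assignment to the atoms over $C\cup\{x,y\}$ that contain both. No other atoms occur in any grounding.

For a given base, $N_\omega$ is a constant, plus one term for each element outside $C$, plus one term for each unordered pair of such elements. The term of an element depends only on its cell, and that of a pair only on its two cells and its table. Likewise, $\Phi_0$ amounts to separate conditions on the base, on each element and on each pair.

Let the vertex $v=N_\omega$ be the unique minimizer of $\ip{\lambda}{\cdot}$ on the count polytope. For any two cells, possibly equal, consider the tables that join them in $\omega$. Choose one whose term has the least inner product with $\lambda$, and use it for all these pairs. The result is a model of $\Phi_0$ whose value is no larger, so its count vector is still $v$.

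Record the base, the cells occurring once, the $d$ cells occurring more than once, and the chosen tables. There are $O(1)$ possible records. Giving the repeated cells any multiplicities $k$ with the same total $n'$ again produces a model of $\Phi_0$. Its count vector $q(k)$ has degree at most two in $k$. So $q(S)$ lies in the count polytope and contains $v$, which is therefore a vertex of $\conv q(S)$.
\end{proof}

\subsection{A Packing Lemma}

The next lemma bounds the number of well-separated points whose normals lie near a convex hypersurface.

\begin{lemma}\label{lem:pack}
Let $0<\delta\le4$, and let $g:\R^{l-2}\to\R$ be convex with all subgradients in $[-1,1]^{l-2}$. Consider pairs $(\lambda_i,v_i)$ with $v_i\in[-W,W]^l$ and
\[
\lambda_i=(1,\ s_i,\ g(s_i)+\rho_i),\qquad s_i\in[-1,1]^{l-2},\quad 0\le\rho_i\le\delta .
\]
If $\ip{\lambda_i-\lambda_j}{v_j-v_i}\ge\delta/2$ for all $i\ne j$, then there are $O\bigl(\sqrt W\,(W/\delta)^{(l-2)/2}\bigr)$ pairs. The implied constant depends only on $l$.
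\end{lemma}
\begin{proof}
Let $b_i$ be the last entry of $v_i$, and $y_i$ the vector of its middle $l-2$ entries. Let $\nu_i$ be a subgradient of $g$ at $s_i$. By convexity, $g(s_i)-g(s_j)$ lies between $\ip{\nu_j}{s_i-s_j}$ and $\ip{\nu_i}{s_i-s_j}$. So it differs from each by at most $E=\ip{\nu_i-\nu_j}{s_i-s_j}\ge0$, and
\[
(g(s_i)-g(s_j))(b_j-b_i)\le\ip{b_j\nu_j-b_i\nu_i}{s_i-s_j}+2WE .
\]
With $p_i=(2W-b_i)\nu_i-y_i\in[-4W,4W]^{l-2}$, this gives
\[
\delta/2\le\ip{s_i-s_j}{p_i-p_j}+(\rho_i-\rho_j)(b_j-b_i).
\]
Define
\[
z_i=\Bigl(\sqrt W\,s_i+p_i/\sqrt W,\ \ \sqrt{W/\delta}\,\rho_i-\sqrt{\delta/W}\,b_i\Bigr).
\]
The inequality $\|\xi+\zeta\|^2\ge4\ip{\xi}{\zeta}$ shows that $\|z_i-z_j\|^2\ge2\delta$. The $z_i$ lie in a box with $l-2$ sides of length $10\sqrt W$ and one side of length $4\sqrt{W\delta}$. Cut this box into cubes of diameter $\sqrt\delta$. Each cube holds at most one $z_i$, and the number of cubes is as claimed.
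\end{proof}

\subsection{Counting the Vertices}

Fix $(q,S)$ from Lemma~\ref{lem:quad} and put $P=\conv q(S)$. We may assume that $P$ is full-dimensional. Otherwise we project it injectively onto fewer coordinates, which only lowers the exponent to be proved; in dimension at most one there are at most two vertices. Fix a resolution $\tau=W^{-(l-1)/l}$.

\paragraph{Classes.} Put $k,k'\in S$ in the same \emph{class} if, for every $i$, the entries $k_i,k_i'$ have the same parity and are either both zero or in the same interval $[2^j,2^{j+1})$. There are $O(\log^dn)$ classes. For each vertex $v$ of $P$ fix $k_v\in S$ with $q(k_v)=v$.

Consider one class, and let $\mathcal D$ be the set of half-differences $(k-k')/2$ of its points. If $k$ is in the class and $h\in\mathcal D$, then $h$ is integral, $\sum_ih_i=0$ and $|h_i|\le k_i$. So $k\pm h\in S$. Since $q$ has degree at most two, the second difference
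\[
u(h)=q(k+h)+q(k-h)-2q(k)
\]
does not depend on $k\in\R^d$. It is integral for $h\in\mathcal D$. Let $\mathcal U=\{u(h):h\in\mathcal D\}\setminus\{0\}$.

Call $(\lambda,v)$ a \emph{supporting pair} if $\|\lambda\|_\infty=1$ and $v$ is the unique minimizer of $\ip{\lambda}{\cdot}$ on $P$. Suppose that $k_v$ lies in our class. Evaluating second differences at $k_v$ gives
\begin{equation}\label{eq:cone}
\ip{\lambda}{u}\ge0\qquad\text{for all }u\in\mathcal U .
\end{equation}

Let $v'\ne v$ be another vertex with $k_{v'}$ in the class. Put $h=(k_v-k_{v'})/2$ and $\bar k=k_v-h\in S$. Evaluating at $\bar k$ gives $u(h)=v+v'-2q(\bar k)$. If $u(h)$ were zero, evaluating at $k_v$ would make the vertex $v$ the midpoint of $q(k_v+h)$ and $q(\bar k)$. That would force $q(\bar k)=v$ and then $v'=v$. So $u(h)\in\mathcal U$, and
\begin{equation}\label{eq:sep}
\ip{\lambda}{v'-v}=\ip{\lambda}{u(h)}+2\ip{\lambda}{q(\bar k)-v}\ge\ip{\lambda}{u(h)} .
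\end{equation}

\paragraph{Depth.} We sort all supporting pairs into groups. The first criteria are the class of $k_v$, and a position and sign at which $\|\lambda\|_\infty$ is attained. Signed permutations of the coordinates preserve $\Z^l$ and $[-W,W]^l$, so within a group we may assume $\lambda_1=1$.

Write $\bar u=(u_2,\dots,u_l)$. Let $\mathcal U^+$ consist of $e_1+e_l$ and all $u\in\mathcal U$ with $\bar u\ne0$. Define
\[
\dep(\lambda)=\min_{u\in\mathcal U^+}\ip{\lambda}{u}/\|\bar u\|_\infty .
\]
By (\ref{eq:cone}) and the presence of $e_1+e_l$, we have $0\le\dep(\lambda)\le2$.

Every $u\in\mathcal U$ satisfies $\ip{\lambda}{u}\ge\dep(\lambda)/2$. Indeed, if $\bar u\ne0$ then $\|\bar u\|_\infty\ge1$, and otherwise $\ip{\lambda}{u}=u_1$ is a positive integer. So (\ref{eq:sep}) shows that two pairs of one group with $v\ne v'$ satisfy
\begin{equation}\label{eq:sep2}
\ip{\lambda-\lambda'}{v'-v}\ge\bigl(\dep(\lambda)+\dep(\lambda')\bigr)/2 .
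\end{equation}
Thus deep normals have well-separated vertices, while shallow normals are confined to a thin layer.

Refine the groups by a position and sign at which $\|\bar u\|_\infty$ is attained, for a minimizing $u$ in the definition of depth. After a signed permutation of the last $l-1$ coordinates, applied to $\mathcal U^+$ as well, we may assume $u_l=\|\bar u\|_\infty$. Every normal $\lambda=(1,s,t)$ of the group then has $\dep(\lambda)=t-g(s)$, where
\[
g(s)=\max\Bigl\{-\frac{u_1+\ip{s}{(u_2,\dots,u_{l-1})}}{u_l}\ :\ u\in\mathcal U^+,\ u_l=\|\bar u\|_\infty\Bigr\}.
\]
This function is convex, with subgradients in $[-1,1]^{l-2}$.

Finally, refine the groups by \emph{level}. Level $\delta=\tau$ means $\dep(\lambda)\le\tau$. Level $\delta\in\{2\tau,4\tau,\dots\}$ means $\delta/2<\dep(\lambda)\le\delta$. Only levels below $4$ occur, so there are $O(\log^{d+1}n)$ groups in all.

\paragraph{An approximating subset.} In each group, of level $\delta$ say, select a maximal set of pairs any two of which satisfy $\ip{\lambda-\lambda'}{v'-v}\ge\delta/2$. Let $V_0$ consist of the vertices in the selected pairs and $l+1$ affinely independent vertices of $P$. By Lemma~\ref{lem:pack},
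\begin{equation}\label{eq:V0}
|V_0|=O\bigl(\sqrt W\,(W/\tau)^{(l-2)/2}\log^{d+1}n\bigr).
\end{equation}

Let $(\lambda,v)$ be any supporting pair. By maximality, its group has a selected pair $(\lambda',v')$ with
\[
\ip{\lambda}{v'-v}\le\ip{\lambda-\lambda'}{v'-v}<\delta/2 .
\]
If $\delta>\tau$, then (\ref{eq:sep2}) forces $v'=v$. In either case $\ip{\lambda}{v'-v}\le\tau$. Directions with a unique minimizer are dense, so
\[
\min_{V_0}\ip{\lambda}{\cdot}\le\min_P\ip{\lambda}{\cdot}+\tau\|\lambda\|_\infty\qquad\text{for all }\lambda\in\R^l .
\]
By separation, every point of $P$ is within distance $\tau$ of $\conv V_0$.

\paragraph{The remaining vertices.} Since $\conv V_0\subset[-W,W]^l$, Steiner's formula gives
\[
\operatorname{vol}P-\operatorname{vol}\conv V_0=O(W^{l-1}\tau).
\]
Add the other vertices of $P$ to $V_0$ one at a time. Each lies outside the current hull, which is a full-dimensional lattice polytope, and hence beyond one of its facets. So each adds a lattice simplex, of volume at least $1/l!$. Therefore $O(W^{l-1}\tau)$ vertices lie outside $V_0$.

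For our choice of $\tau$,
\[
W^{l-1}\tau=\sqrt W\,(W/\tau)^{(l-2)/2}=W^{(l-1)^2/l}=n^{2l-4+2/l}.
\]
Together with (\ref{eq:V0}) and Lemma~\ref{lem:quad}, this proves the theorem. \qed

\section{CONCLUSIONS}\label{sec:concl}

For $l\ge2$ quantifier-free 2-variable formulas over unary and binary predicates, the worst-case norm of approximately optimal weights is $\Theta(n^{2l+2})$ at every fixed accuracy, and the bounding box of \cite{KK} has the best possible constant. For $l\ge3$, the worst-case number of vertices of the relational marginal polytope has an exponent between $2l-4$ and $2l-4+2/l$. Neither lower bound needs hard constraints. Any learner that lists the vertices, or that writes its model-counting weights as fractions, must therefore have a running time whose degree grows with the number of formulas.

We have not determined the exact vertex exponent for $l\ge3$. We conjecture that it is $2l-4$.

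\begin{thebibliography}{99}
\bibitem{And} G.~E. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. \emph{Trans. Amer. Math. Soc.} 106, 1963.
\bibitem{AH} C.~Ari and R.~Hildebrand. Bounded integer quadratic programming via symmetric displacement covers. arXiv:2609.17889, 2026.
\bibitem{BVGS} P.~Beame, G.~Van den Broeck, E.~Gribkoff and D.~Suciu. Symmetric weighted first-order model counting. \emph{PODS}, 2015.
\bibitem{BI} E.~M. Bronshtein and L.~D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.} 16, 1975.
\bibitem{Dud} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10, 1974.
\bibitem{Has} J.~H{\aa}stad. On the size of weights for threshold gates. \emph{SIAM J. Discrete Math.} 7, 1994.
\bibitem{HL} A.~C. Hayes and D.~G. Larman. The vertices of the knapsack polytope. \emph{Discrete Appl. Math.} 6, 1983.
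\bibitem{Koc} J.~Kocik. Clifford algebras and Euclid's parametrization of Pythagorean triples. \emph{Adv. Appl. Clifford Algebras} 17, 2007.
\bibitem{K20} O.~Ku\v{z}elka. Complex Markov logic networks: expressivity and liftability. \emph{UAI}, 2020. arXiv:2002.10259.
\bibitem{KK} O.~Ku\v{z}elka and V.~Kungurtsev. Lifted weight learning of Markov logic networks revisited. \emph{AISTATS}, 2019. arXiv:1903.03099.
\bibitem{KW} O.~Ku\v{z}elka and Y.~Wang. Domain-liftability of relational marginal polytopes. \emph{AISTATS}, 2020. arXiv:2001.05198.
\bibitem{KWDS} O.~Ku\v{z}elka, Y.~Wang, J.~Davis and S.~Schockaert. Relational marginal problems: theory and estimation. \emph{AAAI}, 2018.
\bibitem{LN} R.~Lidl and H.~Niederreiter. \emph{Finite Fields}. Cambridge University Press, 2nd edition, 1997.
\bibitem{Min} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 1962.
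\bibitem{RSW} S.~Reisner, C.~Sch\"utt and E.~Werner. Dropping a vertex or a facet from a convex polytope. \emph{Forum Math.} 13, 2001.
\bibitem{RD} M.~Richardson and P.~Domingos. Markov logic networks. \emph{Machine Learning} 62, 2006.
\bibitem{SV14} M.~Singh and N.~K. Vishnoi. Entropy, optimization and counting. \emph{STOC}, 2014.
\bibitem{SV19} D.~Straszak and N.~K. Vishnoi. Maximum entropy distributions: bit complexity and stability. \emph{COLT}, 2019. arXiv:1711.02036.
\bibitem{VdB} G.~Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. \emph{NIPS}, 2011.
\bibitem{VH} J.~Van Haaren, G.~Van den Broeck, W.~Meert and J.~Davis. Lifted generative learning of Markov logic networks. \emph{Machine Learning} 103, 2016.
\end{thebibliography}

\end{document}
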